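# Preserving Optimality via Calibrated Success Visitation Matching in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Success visitation matching (SVM) builds a dense process reward from the log-ratio of the visitations of successful and failed episodes. Tsao, Wagenmaker and Levine proved that its maximizers are optimal when transitions are deterministic, and left the stochastic case open. We show that their guarantee fails arbitrarily close to determinism, however the data are collected, and we identify the repair: the bonus must be affine in the posterior probability of success. With this calibration, refitting the reward yields an optimal policy in every stochastic environment, at every reward weight. We determine the exact worst-case suboptimality after each refit, which shows that about $\ln H$ refits are necessary and sufficient at horizon $H$. We then treat empirical counts on a growing buffer, with an exploration bonus and no coverage assumption. Every iterate is exactly optimal in deterministic environments, and the average suboptimality over $T$ episodes is $\widetilde O(H^2\sqrt{SA/T})$ in every finite environment.

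## 1 Introduction

A reward that only reports whether a task was completed is easy to specify and hard to learn from. Process rewards add feedback at intermediate steps, but they also change the objective. A bonus of size $\lambda$ paid at each of $H$ steps can far outweigh the single unit paid for success, so one needs a reason to believe that a policy collecting the bonus will still solve the task.

Tsao, Wagenmaker and Levine [1] give such a reason for their SVM reward. Their main theorem [1, Theorem 4.1] assumes deterministic transitions and countable spaces. It states that, for any dataset and any reward weight, every maximizer of the SVM reward maximizes the probability of success. The proof uses the fact that a state from which one episode succeeded is a state from which success can be guaranteed. Under random transitions that episode may simply have been lucky, and the authors name this as a primary limitation of their theory.

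In this work we remove the determinism assumption. The obstacle is that a nonlinear function of the success probability makes the learner care about *when* uncertainty is resolved, in addition to how often it succeeds. We show that this can cost SVM all but an arbitrarily small fraction of the optimal success probability. We also show that, up to scale and shift, exactly one transformation of the visitation ratio avoids the problem: a logistic soft clip, shifted by the log-odds of success in the data. We call the resulting reward *calibrated*.

Our two main results concern refitting this reward as data arrive, as the algorithm of [1] does. Theorem 4 covers arbitrary transitions, arbitrary measurable spaces and approximate classifiers, and its bound is attained exactly when there are no approximation errors. Theorem 6 covers empirical counts, starting from any dataset. It retains the conclusion of the deterministic theorem and gives a polynomial rate in every finite stochastic environment. Neither result requires $\lambda$ to be small or annealed.

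## 2 Related Work

**Reward shaping with guarantees.** The closest result is [1, Theorem 4.1]. Potential-based shaping [2] preserves optimality under any transitions, because its total contribution does not depend on the policy. Forbes et al. [3] preserve optimality by correcting a given bonus using value functions. For a fixed imperfect process reward, Li et al. [4] bound the loss by a bias term proportional to its weight. Our rewards change the ranking of policies, yet leave no limiting bias at any fixed weight.

**Learning from success rates.** Using a success frequency as a bonus is not new. SASR [5] samples its bonus from a Beta distribution built from success and failure counts, and [1] observes that an unbalanced discriminator estimates a $Q$-function. Our contribution is to show that this form is forced and to prove guarantees for it. Russo [6] and Brun and Sun [7] analyze imitation of successful episodes, which is a different update.

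**Policy iteration and optimism.** The upper bound in Theorem 4 adapts the analysis of $\kappa$-greedy policy iteration by Efroni et al. [8], who weight lookahead depths geometrically in discounted problems. Here the weights are uniform over the remaining horizon, and we determine the exact worst case. Theorem 6 uses count-based optimism as in [9], and propagates uncertainty backward in the spirit of [10]. Averaging stale targets uniformly is a known difficulty: Jin et al. [9] avoid it with recency weights, and UCT can have super-exponential regret [11]. We keep uniform counts and control them with Hardy's inequality.

## 3 Preliminaries

We use the episodic model of [1], with states $\mathcal S$, actions $\mathcal A$, horizon $H\ge3$, and an arbitrary transition kernel and initial distribution. The outcome reward $r^{\rm out}$ is $1$ at goal states and $0$ elsewhere. Goal states lead to an absorbing state $s_{\rm term}$ that cannot be reached otherwise. Hence the outcome $Y=\sum_{h=1}^H r^{\rm out}(s_h)\in\{0,1\}$ is a function of $s_H$.

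Policies are Markov, and may be randomized and depend on $h$. Write $J(\pi)=\mathbb E^\pi Y$ and $J^\star=\sup_\pi J(\pi)$. Let $V_h^\pi(s)$ and $Q_h^\pi(s,a)$ be the expectations of $Y$ starting from step $h$, and let $V^\star,Q^\star$ be their suprema. By convention $s_{H+1}=s_H$ and $V^\pi_{H+1}=Y$.

A *maximizer* of a reward is a policy maximizing its expected sum. We use the standard fact that, in countable spaces, a maximizer almost surely plays only actions attaining the supremum in the Bellman equation.

Split a dataset $\mathfrak D$ into its successful episodes $\mathfrak D^+$ and failed episodes $\mathfrak D^-$. Let $N_h^\pm(s,a)$ count their visits at step $h$, and put $\widehat w_h^\pm=N_h^\pm/|\mathfrak D^\pm|$ and $\widehat p=|\mathfrak D^+|/|\mathfrak D|$. For $\lambda,\beta>0$, the SVM reward is

$$r_h^{\rm svm}(s,a)=r^{\rm out}(s)+\lambda\,{\rm clip}_\beta\Big(\log\frac{\widehat w_h^+(s,a)}{\widehat w_h^-(s,a)}\Big),\tag{1}$$

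where ${\rm clip}_\beta$ projects onto $[-\beta,\beta]$ and $\log 0=\log(0/0)=-\infty$.

For any bounded $f=(f_h)$, we normalize the value of the reward $r^{\rm out}+\lambda f_h$ by setting

$$W_h=1+\lambda(H-h+1),\qquad U_h^\pi(s)=\frac1{W_h}\,\mathbb E^\pi\Big[Y+\lambda\sum_{j=h}^Hf_j(s_j,a_j)\,\Big|\,s_h=s\Big].$$

Finally, let $c_h=\lambda/W_h$ and $C=1+\ln H$. Then $c_h\le 1/(H-h+1)$ and $\sum_{h=1}^Hc_h\le C$.

## 4 Calibrated Success Visitation Matching Process Rewards

### 4.1 Stochastic Transitions Require Calibration

We first record how far the argument of [1] reaches.

**Proposition 1.** *Let $\mathcal S,\mathcal A$ be countable, and suppose $Q_h^\star(s,a)\in\{0,V_h^\star(s)\}$ for all $h,s,a$. Let $\mathfrak D$ be any set of episodes from the environment, and let $g_h\ge0$ be bounded and vanish wherever $N_h^+=0$. Then every maximizer of $r^{\rm out}+g_h$ is optimal. In particular, this holds for (1).*

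The hypothesis says that every action is either optimal or fatal. Once two actions carry different nontrivial risks, the conclusion can fail regardless of how the data are gathered.

**Theorem 2.** *Fix $\lambda,\beta>0$, $\theta\in(0,1/3]$ and $H>10+1/(\lambda\beta)$. There is a finite environment, in which every transition has a successor of probability at least $1-\theta$, with the following property. Let episodes be collected by any adaptively chosen sequence of policies. Then almost surely, from some episode onward, every maximizer $\pi$ of (1) has $J(\pi)\le2\theta J^\star$, where $J^\star>0$.*

The reward must therefore change. At a visited pair, and for $0<\widehat p<1$, Bayes' rule gives

$$\widehat q_h:=\frac{N_h^+}{N_h^++N_h^-}=\sigma\Big(\log\frac{\widehat w_h^+}{\widehat w_h^-}+\log\frac{\widehat p}{1-\widehat p}\Big),\qquad\sigma(z)=\frac1{1+e^{-z}}.$$

So at a given success rate, every bonus computed from the visitation ratio has the form $\varphi(\widehat q_h)$. With unlimited data from a policy $\mu$, $\widehat q_h$ becomes $Q_h^\mu$. A minimal requirement on $\varphi$ is that a learner that is already optimal should stay optimal. This requirement determines $\varphi$.

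**Theorem 3.** *Fix $\lambda>0$, $p\in(0,1)$ and $\varphi:[0,1]\to\mathbb R$. The following are equivalent.*

1. *In every finite environment with $J^\star=p$, of any horizon, every maximizer of $r^{\rm out}+\lambda\varphi(Q_h^\star)$ is optimal.*
2. *$\varphi$ is affine and nondecreasing.*

We therefore define the **calibrated SVM reward** as $r^{\rm out}+\lambda\widehat q_h$, with $\widehat q_h=0$ at unvisited pairs. It uses the same counts as (1). By Proposition 1 it keeps the full deterministic guarantee of [1].

### 4.2 Calibrated Visitation Matching Recovers Outcome Reward Maximization

Let $\mathcal S,\mathcal A$ be arbitrary measurable spaces, and start from any policy $\pi_0$. In round $k\ge1$, fit a bounded estimate $f^k$ of the success probability under $\pi_{k-1}$, and obtain $\pi_k$ by running RL on $r^{\rm out}+\lambda f_h^k$. Both steps may be inexact. We assume that for all $k,h$ and all policies $\rho,\pi$,

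$$\mathbb E^\rho\big|f_h^k-Q_h^{\pi_{k-1}}\big|(s_h,a_h)\le\varepsilon,\qquad\mathbb E^\rho\big[U_h^\pi(s_h)-U_h^{\pi_k}(s_h)\big]\le\delta,\tag{2}$$

where $U$ is formed from $f^k$.

**Theorem 4.** *Let $K=Z_1+\dots+Z_{H-2}$, where the $Z_h\sim{\rm Bernoulli}(c_h)$ are independent. In every environment and for every $\lambda>0$, condition (2) implies*

$$J^\star-J(\pi_k)\le\mathbb P(K\ge k)+(2+\ln H)^2(2\varepsilon+\delta),\qquad\mathbb P(K\ge k)\le\frac{H+1}{3\cdot2^k}.$$

*Conversely, for every $H$ and $\lambda$ there are a finite environment and a sequence $(\pi_k)$ satisfying (2) with $\varepsilon=\delta=0$ such that $J^\star-J(\pi_k)=\mathbb P(K\ge k)$ for all $k\ge0$.*

The proof is in Appendix B. Without errors, $\pi_k$ is exactly optimal for $k\ge H-1$, and it is nearly optimal much sooner. For fixed $\lambda$, the variable $K$ has mean $\ln H-O(1)$ and variance at most its mean. The worst-case suboptimality therefore drops from $1-o(1)$ to $o(1)$ at $(1+o(1))\ln H$ rounds.

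The theorem also tolerates coarse optimization. Since $U$ is normalized, the RL step may lose $\delta(1+\lambda H)$ in shaped return, which can be far more than the entire outcome reward.

**Keeping the log-odds form.** The original formula (1) can be retained if the labels are smoothed. Give each episode weight $(1+\tau)/2$ in its own class and $(1-\tau)/2$ in the other. If the unsmoothed posterior is $f\in[0,1]$, the log visitation ratio becomes

$$2\,{\rm artanh}\big(\tau(2f-1)\big)-2\,{\rm artanh}\big(\tau(2\widehat p-1)\big).\tag{3}$$

**Corollary 5.** *Let $\lambda,\beta>0$ and $0<\tau\le\min\{1/2,\tanh(\beta/4)\}$. Suppose $f^k$ takes values in $[0,1]$ and satisfies the first condition in (2). Let $\pi_k$ maximize (1) from every state and step, with the log-ratio given by (3) at $f=f^k_h$. Then, in every environment,*

$$J^\star-J(\pi_k)\le\frac{H+1}{3\cdot2^k}+(2+\ln H)^2\big(2\varepsilon+\tau^2/2\big).$$

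**Connection to policy iteration.** An ablation in [1] trains the policy to maximize the classifier directly. With an exact classifier this is ordinary policy iteration. On a chain with actions "continue" and "quit", starting from "quit" and breaking ties toward it, that method has success probability zero for $H-2$ rounds. Using the classifier as a reward reduces the worst-case number of refits exponentially, at the price of solving an RL problem in each round.

### 4.3 Reinforcement Learning with Count-Based Calibrated Rewards

Condition (2) asks for accuracy wherever any policy can go, which is a coverage requirement. We now remove it for finite spaces, with $S=|\mathcal S|$ and $A=|\mathcal A|$. As in [1], we collect one episode per round and keep all past episodes with equal weight.

The difficulty is that $\widehat q_h$ blames an action for mistakes that old policies made after it. We compensate by recording, with each visit, how uncertain the rest of that episode was.

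> **Algorithm 1: RL with the calibrated SVM reward**
>
> **Input:** $\lambda>0$, a number of episodes $T$, and any fixed set $\mathfrak D$ of $N_0\ge0$ episodes. Let $m_h(s,a)$ be its visit counts, and let $L=\ln(2SAHT)$.
>
> For $t=1,\dots,T$:
>
> 1. At each $(h,s,a)$, let $n=\max\{1,N_h^++N_h^-\}$ and $\widehat q_h=N_h^+/n$. Let $\bar v_h$ be the sum of the numbers recorded there, divided by $n$. Set
> $$b_h=\frac{m_h}n+(1+C)\sqrt{\frac Ln},\qquad u_h=\min\{1,\widehat q_h+\bar v_h+b_h\},\qquad x_h=\min\{1,\bar v_h+2b_h\}.$$
> 2. Let $\pi_t$ be any maximizer of $r^{\rm out}+\lambda u_h$. Run it for one episode and add the episode to $\mathfrak D$.
> 3. For each $h$, record $v_h=\sum_{j>h}c_jx_j(s_j,a_j)$ at $(h,s_h,a_h)$.

A superscript $t$ denotes quantities used in episode $t$.

**Theorem 6.** *Let $\Gamma=H^2\big(\sqrt{N_0}+(1+C)L\sqrt{SA}\big)/\sqrt T$. For every finite environment, every initial dataset and every $\lambda>0$:*

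- *(a) If $V_1^\star(s_1)\in\{0,1\}$ almost surely, then almost surely every $\pi_t$ is optimal. This covers all deterministic environments, and all stochastic environments with $J^\star=1$.*
- *(b) In general, $\mathbb E\big[\frac1T\sum_{t=1}^T(J^\star-J(\pi_t))\big]\le2\Gamma$.*
- *(c) For every $h$, $\ \frac1T\sum_{t=1}^T|u_h^t-\widehat q_h^{\,t}|(s_h^t,a_h^t)\le2\Gamma$.*

The proof is in Appendix C. Part (c) shows that the exploration term vanishes on average. The guarantee in (b) is thus obtained while the learner is paid essentially the raw success frequency, at the full weight $\lambda$.

## 5 Conclusion

The SVM guarantee does not extend unchanged to random transitions. It is recovered by calibrating the visitation ratio and refitting, and no other transformation of the ratio works exactly. Refitting cannot be dispensed with, as the case $k=1$ of Theorem 4 shows.

Like the theorem of [1], our results describe the policies that maximize a reward, and do not bound the cost of finding them. We do not claim that the horizon dependence in Theorem 6 is optimal. We also make no empirical claim: [1] reports its best results with balanced log-odds, and comparing that choice with Corollary 5 on noisy tasks would be informative.

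## Appendix A: Proofs for Section 4.1

### Proof of Proposition 1

We follow the argument of [1]. A pair visited by a successful episode has $Q_h^\star>0$. From a pair with $Q_h^\star=0$, almost surely all later pairs have $Q^\star=0$, so the remaining return $Y+\sum_{j\ge h}g_j$ is zero. From a state with $V_h^\star>0$, the optimal remaining return is at least $V_h^\star>0$.

A maximizer therefore almost surely avoids actions with $Q_h^\star=0$ at such states. By hypothesis it then plays only actions with $Q_h^\star=V_h^\star$, so it is optimal. For (1), add the constant $\lambda\beta$ at each step. ∎

### A family of environments

Both remaining proofs use an environment $\mathcal M(r,q)$ with a root, a goal, $s_{\rm term}$, an absorbing dead state, and a corridor $z_1,\dots,z_{H-1}$.

- At the root, action *now* leads to the goal with probability $r$ and otherwise to the dead state. Action *later* leads to $z_2$.
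- Elsewhere the two actions have the same effect. For $h\le H-2$, $z_h$ leads to $z_{h+1}$. The state $z_{H-1}$ leads to the goal with probability $q$ and otherwise to the dead state.

### Proof of Theorem 2

Take $\mathcal M(\theta,\theta^2)$. Start at the root with probability $\theta/2$, at $z_1$ with probability $\theta/2$, and otherwise at the dead state. Then $J^\star=\theta^2(1+\theta)/2<\theta^2$. A policy playing *later* has $J=\theta^3\le2\theta J^\star$.

By the strong law for bounded martingale differences, almost surely $\limsup\widehat p\le J^\star$. Also, each $z_h$ is visited infinitely often, and the success frequency among its visits tends to $\theta^2$. So eventually $0<\widehat p<1$, and at every $z_h$ some action has $\widehat q_h>\widehat p$. Such an action has a positive log-ratio.

From then on, *later* followed by these actions has SVM return at least $-2\lambda\beta$, since only steps $1$ and $H$ can contribute negatively. The dead state never occurs in $\mathfrak D^+$ and always pays $-\lambda\beta$. The expected return of *now* is therefore at most

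$$\theta+\lambda\beta+\lambda\beta(H-1)(2\theta-1)\le\tfrac13+\lambda\beta-\tfrac13\lambda\beta(H-1)<-2\lambda\beta.$$

Hence every maximizer plays *later*. ∎

### Proof of Theorem 3

**(2) implies (1).** Write $\varphi(q)=\varphi(0)+\gamma q$ with $\gamma\ge0$. Every policy satisfies $\mathbb E^\pi Q_h^\star(s_h,a_h)\le J^\star$, because the left side is the success probability of following $\pi$ through step $h$ and then acting optimally. An optimal policy attains equality for all $h$. So a maximizer of $J(\pi)+\lambda\gamma\sum_h\mathbb E^\pi Q_h^\star$ must have $J(\pi)=J^\star$.

**(1) implies (2).** Take $\mathcal M(r,q)$ with distinct $r,q\in(0,1)$. Start at the root with probability $\kappa=\min\{p,1-p\}$. Otherwise start at an extra state from which either action succeeds with probability $(p-\kappa\max\{r,q\})/(1-\kappa)\in[0,1]$. Then $J^\star=p$.

The shaped return of *now* minus that of *later* is $\lambda(H-1)D(r,q)$ plus a term independent of $H$, where

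$$D(r,q)=r\varphi(1)+(1-r)\varphi(0)-\varphi(q).$$

Letting $H\to\infty$, statement (1) forces $D\ge0$ for $r>q$ and $D\le0$ for $r<q$. Since $D$ is affine in $r$, we get $D(q,q)=0$ and $\varphi(1)\ge\varphi(0)$. This holds for every $q\in(0,1)$, which is statement (2). ∎

## Appendix B: Proofs of Theorem 4 and Corollary 5

Inside expectations, a function with index $j$ is evaluated at $s_j$ or $(s_j,a_j)$. For every bounded $f$ and every policy $\pi$,

$$U_h^\pi-V_h^\pi=c_h\,\mathbb E^\pi\Big[\sum_{j=h}^H(f_j-Q_j^\pi)\,\Big|\,s_h\Big],\tag{4}$$

$$U_h^\pi-V_h^\pi=\mathbb E^\pi\Big[\sum_{j=h}^Hc_j(f_j-U_{j+1}^\pi)\,\Big|\,s_h\Big].\tag{5}$$

Identity (4) holds because $\mathbb E^\pi[Q_j^\pi\mid s_h]=V_h^\pi$ for $j\ge h$. For (5), note that $1-c_j=W_{j+1}/W_j$, so

$$U_j^\pi=\mathbb E^\pi\big[c_jf_j+(1-c_j)U_{j+1}^\pi\mid s_j\big].$$

Sum the resulting expressions for $\mathbb E^\pi[U_j^\pi-U_{j+1}^\pi\mid s_h]$ over $j\ge h$, and use $U_{H+1}^\pi=Y$.

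### The upper bound

Write $[g]_h=\sup_\rho\mathbb E^\rho g_h(s_h)$. This quantity is subadditive in $g$. Following $\rho$ before step $h$ and another policy afterward defines a policy, so (2) and bounds on $[\,\cdot\,]_j$ apply to the terms of (4) and (5).

Fix a comparator policy $\nu$ and put $e_h^k=[V^\nu-V^{\pi_k}]_h$. Then $e_h^k\le1$ and $e_H^k=e_{H+1}^k=0$. Fix $k\ge1$, and write $\mu=\pi_{k-1}$, $\pi=\pi_k$ and $f=f^k$.

**Step 1: The new policy nearly achieves its normalized value.** By (4) for $\mu$, the inequality $c_h(H-h+1)\le1$, and (2),

$$[V^\mu-U^\pi]_h\le[V^\mu-U^\mu]_h+\delta\le\varepsilon+\delta.$$

This bound also holds trivially at $h=H+1$. Hence, under any policy,

$$\mathbb E[f_j-U_{j+1}^\pi]=\mathbb E[f_j-Q_j^\mu]+\mathbb E[V_{j+1}^\mu-U_{j+1}^\pi]\le2\varepsilon+\delta.$$

By (5), $[U^\pi-V^\pi]_h\le C(2\varepsilon+\delta)$.

**Step 2: The normalized value competes with $\nu$.** Under any policy,

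$$\mathbb E[Q_j^\nu-f_j]\le\mathbb E[V_{j+1}^\nu-V_{j+1}^\mu]+\varepsilon\le e_{j+1}^{k-1}+\varepsilon.$$

So (4) for $\nu$, together with (2), gives $[V^\nu-U^\pi]_h\le\varepsilon+\delta+c_h\sum_{j=h}^{H-2}e_{j+1}^{k-1}$. Adding Step 1 and setting $\eta=(1+C)(2\varepsilon+\delta)$, we obtain

$$e_h^k\le\eta+c_h\sum_{j=h}^{H-2}e_{j+1}^{k-1}.\tag{6}$$

**Concluding the bound.** For $h\le H-1$ let $K_h=\sum_{j=h}^{H-2}Z_j$. The probability that $j$ is the first index from $h$ onward with $Z_j=1$ is

$$c_j\prod_{i=h}^{j-1}(1-c_i)=\frac\lambda{W_j}\cdot\frac{W_j}{W_h}=c_h.$$

Conditioning on this index gives, for $k\ge1$,

$$\mathbb P(K_h\ge k)=c_h\sum_{j=h}^{H-2}\mathbb P(K_{j+1}\ge k-1),\qquad\mathbb EK_h=c_h\sum_{j=h}^{H-2}(1+\mathbb EK_{j+1}).$$

Induction on $k$ in (6), starting from $e_h^0\le1$, now yields

$$e_h^k\le\mathbb P(K_h\ge k)+\eta(1+\mathbb EK_h).$$

Take $h=1$, use $\mathbb EK\le C$, and take the supremum over $\nu$. Finally, Markov's inequality gives

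$$\mathbb P(K\ge k)\le2^{-k}\,\mathbb E2^K\le2^{-k}\prod_{j=3}^H\Big(1+\frac1j\Big)=\frac{H+1}{3\cdot2^k}.$$

### The matching environment

Let $\alpha_h^k=\mathbb P(K_h<k)$, which is nondecreasing in $k$. We have $\alpha_h^0=0$. For $k\ge1$ we have $\alpha_{H-1}^k=1$ and

$$\alpha_h^k=c_h\alpha_{h+1}^{k-1}+(1-c_h)\alpha_{h+1}^k\qquad(h\le H-2).\tag{7}$$

The idea is to offer, in each round, an inferior detour that the previous policy has only just learned to complete.

**Construction.** Besides the goal, terminal and dead states, there are states $(h,d,y)$ with $1\le h\le H-1$, an integer $d\ge-1$, and $y\in[0,1]$. The initial state is $(1,H,1)$. The actions at $(h,d,y)$ are as follows.

- *Quit* leads to the dead state.
- *Go* leads to $(h+1,d,y)$ if $h\le H-2$. If $h=H-1$, it leads to the goal with probability $y$ and otherwise to the dead state.
- *Exit $j$*, for $1\le j\le d$ and $h\le H-2$, leads to $(h+1,\,j-2,\,y\alpha_h^j)$.

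Unavailable actions behave like *quit*. We keep only the finitely many reachable states. Always playing *go* shows that $J^\star=1$.

Let $\pi_0$ play *quit* if $d\ge0$ and *go* if $d=-1$. For $k\ge1$, let $\pi_k$ play *exit $k$* when it is available and *go* otherwise. After *exit $k$*, the policy $\pi_k$ plays *go* until the end. Therefore

$$V_h^{\pi_k}(h,d,y)=\begin{cases}y\alpha_h^k,&k\le d,\\y,&k>d.\end{cases}\tag{8}$$

**Each $\pi_k$ is a maximizer.** Fix $k\ge1$ and take $f^k=Q^{\pi_{k-1}}$. We claim that the optimal normalized value at $(h,d,y)$ is $y\alpha_h^k$ if $k\le d+1$ and $y$ otherwise, and that $\pi_k$ attains it.

At $h=H-1$ the optimal value is $y$ and *go* attains it, as claimed. Let $h\le H-2$ and assume the claim at $h+1$. An action leading to $(h+1,d',y')$ is worth $c_h$ times the value $V_{h+1}^{\pi_{k-1}}$ of that state, plus $1-c_h$ times its optimal normalized value. By (7) and (8), this equals $y'\alpha_h^k$ if $k\le d'+1$, and $y'$ otherwise. Thus:

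- *Go* is worth exactly the claimed value, and *quit* is worth $0$.
- *Exit $j$* with $j>k$ is worth $y\alpha_h^j\alpha_h^k\le y\alpha_h^k$.
- *Exit $j$* with $j\le k$ is worth $y\alpha_h^j\le y\alpha_h^k$, with equality at $j=k$.

So *go* is always optimal, and *exit $k$* is optimal whenever it is available. This proves the claim, and (2) holds with $\varepsilon=\delta=0$. By (8), $J(\pi_k)=\alpha_1^k=1-\mathbb P(K\ge k)$ for all $k$, where both sides equal $1$ if $k>H$. ∎

### Proof of Corollary 5

The absolute value of (3) is at most $4\,{\rm artanh}\,\tau\le\beta$, so the clip is inactive. Up to a constant at each step, the reward is $r^{\rm out}+4\tau\lambda g$, where

$$g=\frac12+\frac{{\rm artanh}(\tau(2f-1))}{2\tau}.$$

The power series of artanh gives $|{\rm artanh}\,z-z|\le|z|^3/(3(1-z^2))$. Hence $|g-f|\le\tau^2/(6(1-\tau^2))\le\tau^2/4$. Apply Theorem 4 with weight $4\tau\lambda$, estimation error $\varepsilon+\tau^2/4$ and $\delta=0$. ∎

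## Appendix C: Proof of Theorem 6

Let $\pi^\star$ be optimal from every state and step.

### Part (a)

Call $(h,s,a)$ *safe* if $Q_h^\star(s,a)=1$. Suppose that every online episode before $t$ that visited a safe triple succeeded, which is vacuous for $t=1$. At a visited safe triple we then have $\widehat q_h+m_h/n\ge1$, and at an unvisited triple $b_h\ge1$. So $u^t=1$ at all safe triples.

From a state with $V_h^\star=1$, the policy $\pi^\star$ visits only safe triples, so the optimal normalized value there is $1$. Since $u^t\le1$, attaining this value requires $Y=1$ almost surely. Thus $\pi_t$ succeeds almost surely from every such state that it reaches.

Every possible successor of a safe triple has $V^\star=1$, so the supposition holds almost surely for $t+1$. By induction, every $\pi_t$ succeeds from every initial state with $V_1^\star=1$, which proves (a).

### Parts (b) and (c)

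**Step 1: Optimism bounds the loss.** Suppose that

$$Q_h^\star\le u_h\le Q_h^\star+x_h\quad\text{at all }(h,s,a),\tag{9}$$

and let $\pi$ maximize $r^{\rm out}+\lambda u_h$. Identity (4) with $f=u$ gives $U^{\pi^\star}\ge V^\star$. Hence $U_j^\pi(s_j)\ge V_j^\star(s_j)$ almost surely under $\pi$. It follows that

$$\mathbb E^\pi[u_j-U_{j+1}^\pi\mid s_j,a_j]\le u_j-Q_j^\star\le x_j.$$

By (5), at every state reached by $\pi$,

$$V_h^\star-V_h^\pi\le U_h^\pi-V_h^\pi\le\mathbb E^\pi\Big[\sum_{j\ge h}c_jx_j\,\Big|\,s_h\Big].\tag{10}$$

Apply this at step $h+1$ and average over the transition. At every pair visited by $\pi$, this gives

$$\mathbb E^\pi[Y\mid s_h,a_h]\le Q_h^\star(s_h,a_h)\le\mathbb E^\pi[Y+v_h\mid s_h,a_h].\tag{11}$$

**Step 2: Condition (9) holds with high probability.** Fix $(h,s,a)$. Let $Y_i$ and $v_{(i)}$ be the outcome and the recorded number at its $i$-th online visit. Center $Y_i\in[0,1]$ and $Y_i+v_{(i)}\in[0,1+C]$ by their conditional expectations given the history up to that visit. Call the resulting martingale differences $\xi_i$ and $\zeta_i$, and set them to zero if the visit never occurs.

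By the Azuma–Hoeffding inequality, for each $\ell\le T$, each of the bounds

$$\sum_{i\le\ell}\xi_i\le\sqrt{\ell L},\qquad\sum_{i\le\ell}\zeta_i\ge-(1+C)\sqrt{\ell L}$$

fails with probability at most $e^{-2L}$. Let $\mathcal E$ be the event that both hold for all triples and all $\ell\le T$. Then $\mathbb P(\mathcal E^c)\le2SAHTe^{-2L}\le1/T$.

We prove by induction on $t$ that (9) holds on $\mathcal E$. At an unvisited triple $u_h=x_h=1$, so (9) is immediate. Otherwise $n=m_h+\ell$, where $\ell$ is the number of earlier online visits. By the induction hypothesis, (11) applies to each of those visits. Therefore

$$n(\widehat q_h+\bar v_h)\ge\ell Q_h^\star-(1+C)\sqrt{\ell L}\ge n(Q_h^\star-b_h),$$

$$n\widehat q_h\le m_h+\ell Q_h^\star+\sqrt{\ell L}\le n(Q_h^\star+b_h).$$

The first line gives $u_h\ge Q_h^\star$. The second gives $u_h-Q_h^\star\le\min\{1,\bar v_h+2b_h\}=x_h$.

**Step 3: The bonuses are small along every run.** Write $\|g_h\|=\big(\sum_{t=1}^Tg_h^t(s_h^t,a_h^t)^2\big)^{1/2}$, and likewise $\|v_h\|=\big(\sum_t(v_h^t)^2\big)^{1/2}$. Summing over the online visits to a single triple gives

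$$\sum\frac1n\le2+\ln T\le2L,\qquad\sum\frac{m_h^2}{n^2}\le2m_h.$$

Since $\sum_{s,a}m_h(s,a)=N_0$, it follows that

$$2\|b_h\|\le B:=\sqrt8\,\big(\sqrt{N_0}+(1+C)L\sqrt{SA}\big).$$

Hardy's inequality [12] states that, for nonnegative numbers $y_i$,

$$\sum_{\ell\ge1}\Big(\frac{y_1+\dots+y_\ell}\ell\Big)^2\le4\sum_{i\ge1}y_i^2.$$

At the first online visit to a triple, $\bar v_h=0$. At visit $\ell+1$, $\bar v_h$ is at most the mean of the $\ell$ numbers recorded there. Applying Hardy's inequality at each triple and summing over $(s,a)$ gives $\|\bar v_h\|\le2\|v_h\|$. By the triangle inequality,

$$\|x_h\|\le B+2\sum_{j>h}c_j\|x_j\|.$$

Put $R_h=B+2\sum_{j\ge h}c_j\|x_j\|$, so that $R_{H+1}=B$. The last display says $\|x_h\|\le R_{h+1}$, and hence $R_h\le(1+2c_h)R_{h+1}$. Now use $c_h\le1/(H-h+1)$, the identity $\prod_{j=1}^M(1+2/j)=(M+1)(M+2)/2$, and $H\ge3$. We obtain

$$\|x_h\|\le\frac{BH(H+1)}2\le\frac23BH^2,\qquad\sum_{h=1}^Hc_h\|x_h\|=\frac{R_1-B}2\le\frac{B(H^2+3H)}4\le\frac12BH^2.\tag{12}$$

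**Concluding the proof.** Note that $BH^2=\sqrt8\,\Gamma\sqrt T$. By Step 2 and (10) at $h=1$,

$$J^\star-J(\pi_t)\le\mathbf 1_{\mathcal E^c}+\mathbb E^{\pi_t}\sum_hc_hx_h^t.$$

Take expectations and sum over $t$. Cauchy–Schwarz and (12) give

$$\mathbb E\sum_{t=1}^T\big(J^\star-J(\pi_t)\big)\le1+\sqrt T\,\mathbb E\sum_hc_h\|x_h\|\le1+\sqrt2\,\Gamma T\le2\Gamma T,$$

where the last step uses $\Gamma T\ge9$. This proves (b).

For (c), observe that $0\le u_h-\widehat q_h\le x_h$. The average in (c) is therefore at most $\|x_h\|/\sqrt T\le\frac23\sqrt8\,\Gamma\le2\Gamma$. ∎
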